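# Robustness Makes Certified Tree Search Cheaper

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust search tree replaces the average at each chance node by a worst case over an ambiguity set. As the radius grows, the tree passes from expectimax to minimax. Consider $K$ actions, $M$ equally likely outcomes and depth $H$. At both ends of this range, certifying the root value takes $(KM)^H$ leaf evaluations, up to a constant factor per level. We show that it can be polynomially cheaper in between. For total variation and Kullback–Leibler balls, the optimal branching factor of a zero-error planner is $\max\{M,K\kappa,KM/\kappa\}$, where $\kappa$ is the perplexity of the worst-case distribution. The first two terms are exact, and the third is tight up to a polylogarithmic factor. With $K=M$ and total variation radius $\rho$, the branching factor is $M^{1+\max\{\rho,1-\rho\}+o(1)}$, so the cheapest tree has radius $1/2$. Deterministic planners save only a constant factor per level. The same holds for all planners under chi-squared or Wasserstein balls of fixed radius.

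## 1 Introduction

Robust planning protects an agent against a wrong simulator by letting nature choose each transition from an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005). Dam et al. (2025) put this backup inside Monte Carlo tree search. They argue that robustness need not slow convergence at the root, and they leave open the dependence on actions, states and depth.

Their tree has a feature that this comparison does not use. *A robust chance node is partly an opponent, and opponents allow pruning.* Outcomes that nature avoids need little attention. A strong opponent, however, can hide its move, and then the planner must search for it. This suggests a question:

> *Can robustness make tree search cheaper, and which radius gives the cheapest tree?*

We study the question for planners that must prove their answer, by returning an interval that surely contains the robust value. The cost is the number of leaves evaluated. We determine its growth per level, the branching factor.

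**Contributions.**

- **Size of a proof.** For every ambiguity set and all $K,M$, the smallest certificate has worst-case branching factor exactly $\max\{M,K\kappa_+\}$. Here $\kappa_+$ is the largest perplexity of an extreme point of the set (Theorem 1).
- **Finding the proof.** A zero-error planner uses Monte Carlo estimates to choose which leaves to read. Over a range of radii it attains the certificate bound in the worst case (Theorem 2).
- **Matching lower bounds.** For total variation (TV) and Kullback–Leibler (KL) balls, this planner is optimal at every radius, either exactly or up to a polylogarithmic factor per level (Theorems 3 and 4).

## 2 Related Works

**Robust online planning.** Dam et al. (2025) and Shazman et al. (2025) give probabilistic guarantees. The closest work is by Massas & Indelman (2026), who derive deterministic bounds from a partial robust tree and observe pruning in experiments. Their theorems concern the validity and convergence of those bounds. We use the same kind of certificate and determine its cost. We know of no earlier worst-case bound on that cost that improves on $(KM)^H$ at intermediate radii.

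**Pruning.** A minimax value is proved by one strategy for each player (Knuth & Moore, 1975). These strategies cannot be found cheaply in the worst case, since randomization saves only a constant factor per level (Snir, 1985; Saks & Wigderson, 1986; Santha, 1995). Ballard (1983) and Lanctot et al. (2013) prune trees with ordinary chance nodes. Buşoniu & Munos (2012) compute deterministic bounds for nominal MDPs, with worst-case branching factor $KM$. Our certificate builds on the Knuth–Moore proof tree, and our hard instances on those of Saks and Wigderson.

**Monte Carlo planning.** Sampling avoids the factor $M$ when a certificate is not required (Kearns et al., 2002; Grill et al., 2016). Multilevel differences (Giles, 2008) give polynomial dependence on accuracy for nominal Bellman equations (Beck et al., 2025; Belomestny, 2026). We borrow this idea. We also use the representation of symmetric backups by tail averages (Rockafellar & Uryasev, 2000; Kusuoka, 2001).

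## 3 Preliminaries

### 3.1 The robust tree

Fix $K,M\ge2$. A *decision node* of depth $d$ is a sequence $s=(a_1,i_1,\dots,a_d,i_d)$ of actions $a_t\in[K]$ and outcomes $i_t\in[M]$. The root is $s_0$, and pairs $(s,a)$ are *chance nodes*. Nodes of depth $H$ are leaves, and carry unknown returns $f(s)\in[0,1]$.

The nominal law of an outcome is the uniform vector $u$, as in a tree built from $M$ simulator seeds per action. The ambiguity set $\mathcal P$ is a compact convex set of probability vectors on $[M]$ that contains $u$. Nature thus moves mass among the children present in the tree. Define
$$\sigma(x)=\min_{q\in\mathcal P}q\cdot x,\qquad Q(s,a)=\sigma\big((V(s,a,i))_{i\in[M]}\big),\qquad V(s)=\max_aQ(s,a),$$
with $V=f$ at the leaves.

The map $\sigma$ is monotone and commutes with shifts and positive scalings. It is therefore 1-Lipschitz in the maximum norm, and intermediate rewards and discounting can be absorbed into $f$.

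### 3.2 Perplexity of an ambiguity set

Write $\mathrm{Ent}(q)=-\sum_iq_i\ln q_i$, and let
$$\kappa_+=\sup_{q\text{ extreme in }\mathcal P}e^{\mathrm{Ent}(q)},\qquad \kappa_-=\min_{q\in\mathcal P}e^{\mathrm{Ent}(q)}.$$
By concavity, $\kappa_-$ is attained at an extreme point. We call $\mathcal P$ *symmetric* if it is invariant under permutations of $[M]$. TV, KL and chi-squared balls around $u$ are symmetric.

## 4 Main Problem Formulation

**Certificates.** A query reveals $f$ at one leaf of the planner's choice. Given a set $S$ of leaves, let $V^-$ and $V^+$ be the values obtained by replacing $f$ outside $S$ with $0$ and $1$, respectively. We call $S$ an *$\varepsilon$-certificate* if
$$V^+(s_0)-V^-(s_0)\le\varepsilon.$$
The policy that is greedy for $V^-$ is then surely $\varepsilon$-optimal. A *certified planner* queries adaptively and always stops with an $\varepsilon$-certificate.

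**Performance measure.** We consider three quantities, each in the worst case over $f$:

- $C_H(\varepsilon)$ is the size of the smallest $\varepsilon$-certificate.
- $R_H(\varepsilon)$ is the optimal expected number of queries of a randomized certified planner.
- $D_H(\varepsilon)$ is the optimal number of queries of a deterministic certified planner.

Clearly $C_H\le R_H\le D_H\le(KM)^H$. Arithmetic is not counted.

**Branching factors.** We write $b\ge x$ if $\liminf_HR_H(1/2)^{1/H}\ge x$. We write $b\le x$ if, for each $x'>x$, there is a constant $c$ such that
$$R_H(\varepsilon)\le(2H/\varepsilon)^c\,x'^H\qquad\text{for all }H\ge1,\ 0<\varepsilon\le1/2.$$
Thus $b=x$ implies $R_H(\varepsilon)=x^{H+o(H)}$ whenever $\ln(1/\varepsilon)=o(H)$. The symbols $b_{\rm cert}$ and $b_{\rm det}$ refer in the same way to $C_H$ and $D_H$.

## 5 Algorithm Description

Let $\mathcal P$ be symmetric. The planner uses estimates to guess a good strategy for each player. It then reads the leaves that verify both guesses.

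**Main loop.** Fix $\lambda\in(0,1/2]$ and put
$$\eta_0=\frac{\varepsilon}{8H},\qquad \bar W_d=(\varepsilon/2)^{1/\lambda}\big(\kappa_+e^{2M\lambda}\big)^{-d}.$$
Let $T_0$ be the least odd integer that is at least $8\ln(2(KM)^{2H})$.

> **Algorithm 1: Certify**
>
> 1. Start two trees $\mathcal T^-,\mathcal T^+$ at $s_0$, and set $W(s_0)=1$.
> 2. For $d=0,\dots,H-1$ and each node $s$ of depth $d$ in either tree:
>    - For all $a,i$, let $\hat x_{s,a}(i)$ be the median of $T_0$ runs of Estimate$((s,a,i),\eta_0)$.
>    - If $s\in\mathcal T^-$, choose $a$ maximizing $\sigma(\hat x_{s,a})$ and add all $M$ children of $(s,a)$ to $\mathcal T^-$.
>    - If $s\in\mathcal T^+$, choose for each $a$ an extreme point $q_{s,a}$ of $\mathcal P$ minimizing $q\cdot\hat x_{s,a}$. Set $W(s,a,i)=W(s)q_{s,a}(i)$. Add $(s,a,i)$ to $\mathcal T^+$ if this weight is at least $\bar W_{d+1}$.
> 3. Query the depth-$H$ nodes of both trees. If they do not form an $\varepsilon$-certificate, query every leaf.

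**Value backup.** Let $m_r(x)$ be the mean of the $r$ smallest coordinates of $x$. Let $\mathcal P^\downarrow$ consist of the nonincreasing vectors in $\mathcal P$. For $q\in\mathcal P^\downarrow$, put $\mu_r(q)=r(q_r-q_{r+1})$, with $q_{M+1}=0$. These weights form a probability vector. Rearrangement and summation by parts give
$$\sigma(x)=\min_{q\in\mathcal P^\downarrow}\sum_r\mu_r(q)\,m_r(x).\tag{1}$$

Estimating $m_r$ for small $r$ requires looking at many children. But nature cannot put much weight on small $r$, so these tail averages may be estimated slightly less accurately. The following constants implement this trade-off.

| Quantity | Value |
|---|---|
| Scales | $L=1+\log_2M$, $\ j(r)=\lfloor\log_2r\rfloor$, $\ j_0=\max\{0,\log_2(\kappa_-/L)\}$ |
| Accuracy at scale $j$ | $\delta_j=\eta\,(1+(j_0-j-1)/L^2)$ |
| Sampling rate at scale $j$ | $\nu_j=\min\{1,n2^{-j}\}$, where $n=\lceil3\alpha^{-2}\ln(32KML)\rceil$ and $\alpha=1/(16L^2)$ |
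| Repetitions | $T$, the least odd integer that is at least $8\ln(16KML)$ |
| Cost constants | $\beta=L^2\ln2$, $\ \Lambda=5TL^2n=O(\log^8(KM))$ |

To *measure* a child to accuracy $\delta$ is to take the median of $T$ fresh runs of Estimate on it with parameter $\delta$.

> **Algorithm 2: Estimate$(s,\eta)$**
>
> 1. If $\eta\ge1$, return $0$. Otherwise, if $s$ is a leaf, return $f(s)$.
> 2. For each action $a$:
>    - Measure every child $(s,a,i)$ to accuracy $2\eta$. Add $4\eta$ and call the result $y_i$.
>    - For $j=0,\dots,j(M)$, put each $i$ in a set $I_j$ independently with probability $\nu_j$. Measure each child in $I_j$ to accuracy $\delta_j$, obtaining $\tilde x^j_i$. Define
> $$\hat\Phi_j(t)=\sum_{i}(t-y_i)_++\frac1{\nu_j}\sum_{i\in I_j}\big[(t-\tilde x_i^j)_+-(t-y_i)_+\big].$$
>    - Set $\hat m_r=\max_t\{t-\hat\Phi_{j(r)}(t)/r\}$ and $\hat Q_a=\min_{q\in\mathcal P^\downarrow}\sum_r\mu_r(q)\hat m_r$.
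> 3. Return $\max_a\hat Q_a$.

The maximum over $t$ exists. Its argument is piecewise linear, with slope $1$ far to the left and slope $1-M/r\le0$ far to the right.

## 6 Theoretical Results

We analyze one node first and then the tree. Full proofs are in the appendices.

### 6.1 A single chance node

**Lemma 1.** *Let $\mathcal P$ be symmetric and $x\in\mathbb R^M$. Fix numbers with $2\eta\le y_i-x_i\le6\eta$ and $|\tilde x_i^j-x_i|\le\delta_j$ for all $i,j$. With probability at least $1-1/(8K)$ over the sets $I_j$, we have $|\hat Q_a-\sigma(x)|\le\eta$.*

The output accuracy equals the average input accuracy plus a small sampling error. This allows the recursion to run to any depth.

**Lemma 2.** *Let $\mathcal P$ be symmetric and $B=\Lambda KM/\kappa_-$. At a node of depth $H-h$, Estimate$(s,\eta)$ is within $\eta$ of $V(s)$ with probability at least $3/4$. Its expected number of queries is at most $B^h\eta^{-\beta}$.*

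### 6.2 Tree-level bounds

**Theorem 1 (Size of a proof).** *For every ambiguity set, $b_{\rm cert}=\max\{M,K\kappa_+\}$.*

For minimax, $\kappa_+=1$ and this is the Knuth–Moore rate. For expectimax it is $KM$. In general, an upper bound on the value needs every action, but only the typical paths of one strategy of nature.

**Theorem 2 (Finding the proof).** *For every symmetric ambiguity set, Algorithm 1 is a certified planner, and it achieves*
$$b\le\max\{M,\ K\kappa_+,\ \Lambda KM/\kappa_-\}.$$

### 6.3 Lower bounds for planners

**Theorem 3.**

*(i) Partition $[M]$ into groups $G_1,\dots,G_k$, with weights $w_g\ge0$ summing to one. Suppose $\sum_gw_ge_{i_g}\in\mathcal P$ for every choice of $i_g\in G_g$, where $e_i$ is the $i$-th unit vector. Then*
$$b\ge\frac{K+1}{2}\prod_g\Big(\frac{|G_g|+1}{2}\Big)^{w_g}.$$
*The same bound holds for algorithms that only estimate $V(s_0)$ within $1/4$ with probability $2/3$.*

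*(ii) If $\mathcal P$ is symmetric and contains a vector with $z$ zero coordinates, then $b_{\rm det}\ge K(z+1)$.*

## 7 The Standard Ambiguity Sets

The TV ball is $\{q:\frac12\|q-u\|_1\le\rho\}$, with $0\le\rho\le1-1/M$. The KL ball is $\{q:\mathrm{KL}(q\|u)\le\rho\}$, with $0\le\rho\le\ln M$. Both range from expectimax to minimax.

**Theorem 4 (Optimal branching factor).** *For either ball, $\kappa_+=\kappa_-=:\kappa$. For KL, $\kappa=Me^{-\rho}$. For TV, $\frac12M^{1-\rho}\le\kappa\le2M^{1-\rho}$. In both cases,*
$$\max\Big\{M,\,K\kappa,\,\frac{KM}{10\kappa}\Big\}\le b\le\max\Big\{M,\,K\kappa,\,\frac{\Lambda KM}{\kappa}\Big\}.$$
*In particular, $b=\max\{M,K\kappa\}$ exactly whenever $\kappa\ge\min\{\Lambda K,\sqrt{\Lambda M}\}$. In contrast, $b_{\rm det}\ge\rho KM$ for TV and $b_{\rm det}\ge KM/2$ for KL.*

The term $K\kappa$ is the cost of checking nature's strategy, and it falls with the radius. The term $KM/\kappa$ is the cost of finding that strategy, and it rises. They balance at $\kappa=\sqrt M$. Three consequences follow by substitution.

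- For KL with $\rho\le\frac12\ln(M/\Lambda)$, we get $b=\max\{M,KMe^{-\rho}\}$. Each nat of radius saves one nat of search per level, until the floor $M$ is reached.
- For TV with $K=M\to\infty$, we get $b=M^{1+\max\{\rho,1-\rho\}+o(1)}$. The minimum is at $\rho=1/2$.
- For TV with fixed $K$, fixed $\rho\in(0,1)$ and large $M$, we get $b=M$. Certifying the optimal value then has the same branching factor as reading the tree of a single policy.

The other two families used by Dam et al. (2025) behave differently.

**Proposition 1.** *For the chi-squared ball of radius $\rho\le M-1$,*
$$b\ge KM^{1-\sqrt{\rho/(M-1)}}.$$
*For a Wasserstein ball of radius $\rho$, suppose the outcomes can be split into $N_\rho$ sets of diameter at most $\rho$. Then $b\ge KM/(4N_\rho)$.*

At a fixed radius, the first bound is $(1-o(1))KM$ as $M\to\infty$. The second is $\Omega(KM)$ when the outcomes lie in a fixed compact metric space.

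**Remark (small trees).** The constant $\Lambda$ is large, so Theorem 2 improves on $KM$ only for very large $M$. Theorems 1 and 3 apply at all sizes. So does the following strict saving.

**Proposition 2.** *For the TV ball, $b\le KM-\frac12(K-1)\lfloor\rho M\rfloor$. This is achieved by an algorithm that computes the value exactly.*

## 8 Conclusions

Moderate TV or KL robustness reduces the branching factor of certified planning by a polynomial factor, and randomization is necessary for this gain. The saving is governed by the entropy of nature's worst-case distributions.

Two gaps remain. The factor $\Lambda$ separates our bounds when the search term dominates. We also do not know whether the term $KM/\kappa_-$ is necessary for every symmetric set. Our results count exact leaf evaluations, and do not address noisy rollouts.

## References

- Ballard, B. The \*-minimax search procedure for trees containing chance nodes. *Artificial Intelligence*, 1983.
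- Beck, C., Jentzen, A., Kleinberg, K., Kruse, T. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Applied Mathematics & Optimization*, 2025.
- Belomestny, D. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076, 2026.
- Buşoniu, L., Munos, R. Optimistic planning for Markov decision processes. *AISTATS*, 2012.
- Dam, T., Panaganti, K., Driss, B., Wierman, A. Online robust reinforcement learning through Monte-Carlo planning. *ICML*, 2025. arXiv:2609.18599.
- Giles, M. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- Grill, J.-B., Valko, M., Munos, R. Blazing the trails before beating the path. *NeurIPS*, 2016.
- Iyengar, G. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- Kearns, M., Mansour, Y., Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
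- Knuth, D., Moore, R. An analysis of alpha-beta pruning. *Artificial Intelligence*, 1975.
- Kusuoka, S. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.
- Lanctot, M., Saffidine, A., Veness, J., Archibald, C., Winands, M. Monte Carlo \*-minimax search. *IJCAI*, 2013.
- Massas, T., Indelman, V. Scalable robust MCTS with anytime deterministic optimality guarantees. arXiv:2610.15461, 2026.
- Nilim, A., El Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- Rockafellar, R. T. *Convex Analysis*. Princeton, 1970.
- Rockafellar, R. T., Uryasev, S. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- Saks, M., Wigderson, A. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.
- Santha, M. On the Monte Carlo Boolean decision tree complexity of read-once formulae. *Random Structures & Algorithms*, 1995.
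- Shazman, T., et al. Online robust planning under model uncertainty: a sample-based approach. arXiv:2509.10162, 2025.
- Snir, M. Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*, 1985.
- Stockman, G. A minimax algorithm better than alpha-beta? *Artificial Intelligence*, 1979.

## A Useful Technical Results

We use two standard facts. First, with $\Phi_x(t)=\sum_i(t-x_i)_+$,
$$m_r(x)=\max_t\{t-\Phi_x(t)/r\},\tag{2}$$
and the $r$-th smallest coordinate of $x$ is a maximizer. Second, suppose an odd number $T$ of independent estimates are each accurate with probability at least $3/4$. By Hoeffding's inequality, their median fails with probability at most $e^{-T/8}$.

**Lemma 3.** *Every $q\in\mathcal P^\downarrow$ satisfies $\sum_r\mu_r(q)j(r)\ge j_0$.*

*Proof.* There are at most $L$ dyadic blocks in $[M]$, so $\sum_i2^{-j(i)}/L\le1$. Gibbs' inequality gives
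$$\log_2\kappa_-\le\log_2L+\sum_iq_ij(i).$$
Since $q_i=\sum_{r\ge i}\mu_r/r$ and $j(\cdot)$ is nondecreasing, $\sum_iq_ij(i)\le\sum_r\mu_rj(r)$. The last sum is also nonnegative. ∎

**Lemma 4.** *For every probability vector $q$ on $[M]$ and $0<\lambda\le1/2$,*
$$\sum_iq_i^{1-\lambda}\le\exp\big(\lambda\,\mathrm{Ent}(q)+2M\lambda^2\big).$$

*Proof.* For $q_i>0$, apply $e^t\le1+t+t^2e^t/2$ with $t=\lambda\ln(1/q_i)\ge0$, and multiply by $q_i$. Then use $q_i^{1-\lambda}\ln^2q_i\le\sqrt{q_i}\ln^2q_i\le16/e^2<4$, and sum over $i$. ∎

## B Analysis of the Estimator

Since $|j_0-j-1|\le L$ and $L\ge2$, all $\delta_j$ lie in $[\eta/2,3\eta/2]$.

**Proof of Lemma 1.** Fix $j$ and write $\tilde x=\tilde x^j$. The hypotheses give $0\le y_i-\tilde x_i\le8\eta$. Hence
$$\omega_i(t)=(t-\tilde x_i)_+-(t-y_i)_+\in[0,8\eta].$$
Put
$$U=\sum_i\omega_i=\Phi_{\tilde x}-\Phi_y,\qquad \hat U=\nu_j^{-1}\sum_{i\in I_j}\omega_i,\qquad \Gamma=8\eta2^j.$$
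We claim that, with probability at least $1-1/(8K)$, for all $j$ and $t$,
$$|\hat U(t)-U(t)|\le\alpha\,(U(t)+\Gamma).\tag{3}$$

This is trivial when $\nu_j=1$. Otherwise, $\hat U(t)$ is a sum of independent variables in $[0,v]$, where $v=\Gamma/n$. It has mean $U(t)$ and variance at most $vU(t)$. By Bernstein's inequality, (3) fails at a given $t$ with probability at most
$$2\exp\Big(-\frac{\alpha^2(U+\Gamma)^2}{2vU+\frac23v\alpha(U+\Gamma)}\Big)\le2e^{-3\alpha^2n/8}\le\frac1{16KML}.$$
Both $U$ and $\hat U$ are continuous and piecewise linear. Their breakpoints lie among the $2M$ numbers $\tilde x_i,y_i$, and they are constant outside the range of these numbers. It suffices to check (3) at the breakpoints, so a union bound over at most $2ML$ events proves the claim.

Assume (3), and let $j(r)=j$, so that $\Gamma/r\le8\eta$. For every $t$, (2) gives
$$\begin{aligned}t-\hat\Phi_j(t)/r&\le(1-\alpha)\big(t-\Phi_{\tilde x}(t)/r\big)+\alpha\big(t-\Phi_y(t)/r\big)+8\alpha\eta\\&\le(1-\alpha)m_r(\tilde x)+\alpha m_r(y)+8\alpha\eta\\&\le m_r(\tilde x)+16\alpha\eta.\end{aligned}$$
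For the reverse bound, let $t$ be the $r$-th smallest coordinate of $\tilde x$. Fewer than $r$ of the $\omega_i(t)$ are nonzero, so $U(t)\le8\eta r$. Therefore $\hat m_r\ge m_r(\tilde x)-16\alpha\eta$.

Combining the two bounds,
$$|\hat m_r-m_r(x)|\le\delta_{j(r)}+\eta/L^2=\eta\big(1+(j_0-j(r))/L^2\big).$$
By Lemma 3, the $\mu(q)$-average of the right side is at most $\eta$ for every $q\in\mathcal P^\downarrow$. Now apply (1). ∎

**Proof of Lemma 2.** We use induction on $h$, simultaneously for all $\eta>0$. The cases $h=0$ and $\eta\ge1$ are immediate.

*Accuracy.* For the analysis, imagine that every child is measured at every scale, independently of the sets $I_j$. This makes at most $KM(L+1)\le2KML$ measurements. Each fails with probability at most $1/(16KML)$, so all succeed with probability at least $7/8$. Conditional on successful measurements, Lemma 1 applies to all $K$ actions with total failure probability at most $1/8$.

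*Cost.* Since $\beta\ge\log_2M$, we have $M(2\eta)^{-\beta}\le\eta^{-\beta}$. Put $v=j_0-j-1$. The inequality $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$ gives
$$\delta_j^{-\beta}\le\eta^{-\beta}\,2^{-v+v^2/L^2}\le\eta^{-\beta}\,2^{j-j_0+2}.$$
Also $\mathbb E|I_j|\le Mn2^{-j}$ and $2^{-j_0}\le L/\kappa_-$. The expected cost is therefore at most
$$KTB^{h-1}\eta^{-\beta}\big(1+4L^2nM/\kappa_-\big)\le B^h\eta^{-\beta}.\qquad∎$$

## C Certificates and the Planner

**Lemma 5.** *Run steps 1–2 of Algorithm 1 for any ambiguity set, with any numbers $\hat x_{s,a}(i)$. At depth $d$, the two trees together have at most*
$$M^d+(2/\varepsilon)^{1/\lambda}\big(K\kappa_+e^{2M\lambda}\big)^d$$
*nodes. If every $\hat x_{s,a}(i)$ is within $\eta_0$ of $V(s,a,i)$, their depth-$H$ nodes form an $\varepsilon$-certificate.*

*Proof.* The tree $\mathcal T^-$ has $M^d$ nodes at depth $d$. In $\mathcal T^+$, the weights of the nodes with a given action sequence sum to at most one. So $\mathcal T^+$ has at most $K^d/\bar W_d$ nodes at depth $d$.

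Suppose the estimates are accurate. The action chosen at $s\in\mathcal T^-$ has $Q(s,a)\ge V(s)-2\eta_0$. Backward induction on $\mathcal T^-$ gives
$$V^-(s_0)\ge V(s_0)-2H\eta_0.$$

For the upper bound, generate a path $s_0,s_1,\dots$ by choosing actions greedily for $V^+$ and outcomes from $q_{s,a}$. Stop when the path leaves $\mathcal T^+$ or reaches depth $H$. Along this path, $V^+(s_d)$ is a submartingale. Also $V(s_d)-2\eta_0d$ is a supermartingale, since
$$\sum_iq_{s,a}(i)V(s,a,i)\le Q(s,a)+2\eta_0\le V(s)+2\eta_0.$$
At a depth-$H$ node of $\mathcal T^+$ we have $V^+=V$, and elsewhere $V^+-V\le1$. Hence
$$V^+(s_0)-V(s_0)\le2H\eta_0+\Pr(\text{the path leaves }\mathcal T^+).$$

By Lemma 4, the process
$$Z_d=W(s_d)^{-\lambda}\big(\kappa_+e^{2M\lambda}\big)^{-\lambda d}$$
is a nonnegative supermartingale with $Z_0=1$. Leaving $\mathcal T^+$ forces $Z_d>2/\varepsilon$, which has probability at most $\varepsilon/2$. The total gap is at most $4H\eta_0+\varepsilon/2=\varepsilon$. ∎

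**Proof of Theorem 2.** Step 3 ensures that the planner always ends with a certificate.

The full tree has at most $2(KM)^H$ decision nodes, and each median fails with probability at most $(KM)^{-2H}/2$. By Lemma 5, the fallback occurs with probability at most $(KM)^{-H}$. It adds at most one query in expectation.

Given $x'>\max\{M,K\kappa_+,B\}$, choose $\lambda$ so that $K\kappa_+e^{2M\lambda}\le x'$. There are then at most $2(2/\varepsilon)^{1/\lambda}x'^d$ retained nodes at depth $d$. By Lemma 2, each one with $d<H$ costs at most $KMT_0\,x'^{H-d}\eta_0^{-\beta}$ in expectation. The total is at most
$$1+2(2/\varepsilon)^{1/\lambda}\big(1+HKMT_0\,\eta_0^{-\beta}\big)x'^H,$$
which has the required form. ∎

**Proof of Theorem 1.** For the upper bound, apply Lemma 5 with the true values and arbitrarily small $\lambda$.

For the bound $M$, take $f\equiv1$. A $1/2$-certificate $S$ has $V^-(s_0)\ge1/2$. If nature plays $u$, every policy reaches each leaf with probability at most $M^{-H}$. Hence $|S|\ge M^H/2$.

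For the bound $K\kappa_+$, we use Straszewicz's theorem: the exposed points of a compact convex set are dense in its extreme points (Rockafellar, 1970, Theorem 18.6). It therefore suffices to prove $b_{\rm cert}\ge Ke^{\mathrm{Ent}(q)}$ for an exposed point $q$.

Choose $\psi\in\mathbb R^M$ with $q\cdot\psi=0<y\cdot\psi$ for all other $y\in\mathcal P$. By compactness, for each $\delta>0$ there is $A\ge0$ such that
$$\mathrm{Ent}(y)\ge\mathrm{Ent}(q)-\delta-A\,y\cdot\psi\qquad(y\in\mathcal P).\tag{4}$$
Let $f=1$ at leaves with $\sum_d\psi_{i_d}>H^{2/3}$, and $f=0$ elsewhere. If nature always plays $q$, the outcomes are i.i.d. under every policy. Chebyshev's inequality gives $V(s_0)=o(1)$. Thus any $1/2$-certificate $S$ has $V^+(s_0)\le1/2+o(1)$.

Generate a path with uniformly random actions. At step $d$, draw the outcome from a vector $y_d\in\mathcal P$ that attains the minimum in the backup of $V^+$. Then $V^+$ is a supermartingale along the path. With probability at least $1/2-o(1)$, the path therefore ends at a leaf of $S$ with $f=0$.

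The two martingales
$$\sum_d(\psi_{i_d}-y_d\cdot\psi),\qquad \sum_d\big(\ln(1/y_d(i_d))-\mathrm{Ent}(y_d)\big)$$
have variance $O(H)$, uniformly in $S$. Both end with absolute value at most $H^{2/3}$ with probability $1-o(1)$.

For large $H$, all these events hold together with probability at least $1/3$. On their intersection, $\sum_dy_d\cdot\psi\le2H^{2/3}$. By (4), each such path has probability
$$K^{-H}\prod_dy_d(i_d)\le K^{-H}\exp\big(-H(\mathrm{Ent}(q)-\delta)+(2A+1)H^{2/3}\big).$$
So $|S|\ge(Ke^{\mathrm{Ent}(q)-\delta})^He^{-O(H^{2/3})}$. Let $\delta\to0$. ∎

## D Proof of Theorem 3

### D.1 Randomized planners

**The instance.** For $i\in G_g$, put $\phi(i)=(|G_g|+1)/2$, and let $\ell=\sum_gw_g\ln((|G_g|+1)/2)$. Call a leaf *open* if
$$\sum_d\ln\phi(i_d)\ge\ell H-H^{2/3}.$$

At each decision node, mark one action. At each chance node, mark one outcome in each group. All marks are uniform and independent.

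Give the root a bit, and pass bits down the tree as follows. A marked edge copies its parent's bit. An unmarked action gives bit $0$, and an unmarked outcome gives bit $1$. Let $f$ equal the bit at open leaves, and $1$ at all other leaves.

If the root bit is $1$, playing marked actions keeps the bit at $1$. So $V(s_0)=1$.

If the root bit is $0$, nature plays the marked outcomes with probabilities $w_g$, which is admissible. The bit stays $0$ under every policy. The groups visited are i.i.d. with law $w$, so the final leaf is open with probability $1-o(1)$. Hence $V(s_0)=o(1)$, uniformly over the marks.

**A hitting bound.** Call a leaf *special for a node $v$* if it is open and is joined to $v$ by marked edges only. Consider any randomized algorithm that queries the subtree of $v$, without repetitions, and whose randomness is independent of the marks in that subtree. Let $N$ be its number of queries. Let $\tau$ be the index of its first query to a special leaf, or $\infty$ if there is none. We say that $v$ has *rate* $\theta$ if every such algorithm satisfies
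$$\Pr(\tau<\infty)\le\theta\,\mathbb E\min(N,\tau).\tag{5}$$

Flipping the bit of $v$ changes $f$ only at special leaves. Thus neither side of (5) depends on that bit. An open leaf has rate $1$, and any other leaf has rate $0$.

The same definition applies to a group of siblings with one marked member. The group passes its bit to that member, and its special leaves are those of that member.

**Independent parts.** Take $m$ disjoint parts, either subtrees or groups, with fixed bits and independent marks. Suppose each has rate $\theta$. For an algorithm that queries all of them, let $\tau_i$ be the first hit in part $i$. Let $\tau_{(1)}\le\dots\le\tau_{(m)}$ be the sorted hitting times, and let $J$ be the number of finite ones. Then, for $1\le t\le m$,
$$\mathbb E\min(J,t)\le\theta\,\mathbb E\min(N,\tau_{(t)}).\tag{6}$$

To prove this, apply (5) in part $i$ to the following algorithm. It simulates the other parts, including their marks, and halts once $t$ of them have been hit. It hits part $i$ exactly when $i$ is among the first $t$ parts hit. The queries counted in (5) are the queries to part $i$ among the first $\min(N,\tau_i,\tau_{(t)})$ queries overall. Summing over $i$ gives (6).

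With $t=1$, (6) shows that a union of independent parts of rate $\theta$ has rate $\theta$.

**A hidden mark.** Consider a group of $m$ siblings, each of rate $\theta$, with marked member $I$. We may assume that the group's bit equals the bit given to unmarked members. Then $I$ is independent of all leaf values and of the marks inside the siblings. Using (6) and $\min(J,t)\ge Jt/m$,
$$\theta\,\mathbb E\min(N,\tau_I)=\frac\theta m\sum_{t=1}^m\mathbb E\min(N,\tau_{(t)})\ge\frac{m+1}{2}\cdot\frac{\mathbb EJ}{m}=\frac{m+1}2\Pr(\tau_I<\infty).$$
So the group has rate $2\theta/(m+1)$.

**Conclusion.** A decision node is one group of size $K$, and a chance node is a union of the groups $G_g$. By induction, the root has rate
$$\Big(\frac2{K+1}\Big)^H\max_{\text{open leaves}}\prod_d\phi(i_d)^{-1}\le\Big(\frac2{K+1}\Big)^He^{-\ell H+H^{2/3}}.$$

Run an estimator on both root bits, with the same marks and the same randomness. Both answers are accurate with probability at least $1/3$. For large $H$, accurate answers must differ, which requires $\tau<\infty$. By (5),
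$$\mathbb EN\ge\frac13\Big(\frac{K+1}2\Big)^He^{\ell H-H^{2/3}}.$$
A certified planner with $\varepsilon=1/2$ gives such an estimator by returning the midpoint of its interval. This proves (i). ∎

### D.2 Deterministic planners

Say that a node *resists $n$ queries* if an adversary can keep its lower value at $0$ and its upper value at $1$ as long as fewer than $n$ of its leaves have been queried. A leaf resists one query. When the $n$-th query arrives, the adversary can *commit* the node to either value, by assigning that value to all its unread leaves.

Suppose the children of a chance node resist $n$ queries, and commit each to $1$ at its $n$-th query. The upper value stays $1$. Before $(z+1)n$ queries, at most $z$ children are committed. By symmetry, some $q\in\mathcal P$ vanishes on them, so the lower value is $0$. The chance node therefore resists $(z+1)n$ queries.

Suppose the children of a decision node resist $n$ queries, and commit each to $0$ at its $n$-th query. The lower value stays $0$. Before $Kn$ queries, some child is uncommitted, so the upper value is $1$.

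The root thus resists $(K(z+1))^H$ queries, which proves (ii). ∎

## E Proofs for the Standard Ambiguity Sets

**Proof of Theorem 4.** Theorems 1 and 2 give everything except the values of $\kappa_\pm$, the lower bound $KM/(10\kappa)$, and the deterministic bounds.

*KL.* The ball is $\{q:\mathrm{Ent}(q)\ge\ln M-\rho\}$. An extreme point at which this constraint is slack would be a vertex of the simplex. A vertex has entropy $0\le\ln M-\rho$, so the constraint cannot be slack there. Thus every extreme point has perplexity $\kappa=Me^{-\rho}$.

Let $k=\lceil\kappa\rceil\le2\kappa$. Every uniform law on $k$ outcomes lies in the ball. Apply Theorem 3(i) with $k$ groups of size at least $\lfloor M/k\rfloor$ and equal weights. This gives
$$b\ge\frac{KM}{4k}\ge\frac{KM}{8\kappa}.$$
Theorem 3(ii) gives $b_{\rm det}\ge K(M-k+1)\ge K(M-\kappa)$. Together with $b_{\rm det}\ge K\kappa$, this yields $b_{\rm det}\ge KM/2$.

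*TV.* Let $q^\rho$ be the vector whose $r$-th partial sum is $\min\{1,\rho+r/M\}$ for $1\le r\le M$. It lies in the ball, and no member of the ball has a larger partial sum. By summation by parts, it minimizes $q\cdot x$ for every nondecreasing $x$. Hence the ball is the convex hull of the permutations of $q^\rho$, and $\kappa=e^{\mathrm{Ent}(q^\rho)}$.

The first coordinate of $q^\rho$ is $w=\rho+1/M$, and it has $z=\lfloor\rho M\rfloor$ zero coordinates. The remaining coordinates equal $1/M$, except for at most one, equal to some $\xi<1/M$. Therefore
$$\ln\kappa=(1-\rho)\ln M+w\ln\frac1w-\frac{\ln M}M+\xi\ln\frac1{M\xi},$$
where the last term is absent if there is no such coordinate. The last three terms sum to a number in $[-1/e,3/(2e)]\subset[-\ln2,\ln2]$. This proves the bounds on $\kappa$.

Apply Theorem 3(i) with one group of size $z+1$ and weight $w$. Let the other outcomes be singletons, weighted by the other positive coordinates of $q^\rho$. Since $z+2\ge wM$ and $(w/2)^w\ge e^{-2/e}$,
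$$b\ge\frac K2\Big(\frac{wM}2\Big)^w\ge\frac{KM^\rho}{5}\ge\frac{KM}{10\kappa}.$$
Finally, Theorem 3(ii) gives $b_{\rm det}\ge K(z+1)\ge\rho KM$. ∎

**Proof of Proposition 1.** The chi-squared ball is $\{q:M\|q-u\|_2^2\le\rho\}$. With $t=\sqrt{\rho/(M-1)}$, the vector $(1-t)u+te_1$ lies on the bounding sphere, so it is extreme. By concavity, its entropy is at least $(1-t)\ln M$. Apply Theorem 1.

For Wasserstein, use the $N_\rho$ sets as groups, with $w_g=|G_g|/M$. Moving each group's mass to one of its members costs at most $\rho$. Theorem 3(i) gives
$$b\ge\frac K2\prod_g\Big(\frac{Mw_g}2\Big)^{w_g}=\frac{KM}4e^{-\mathrm{Ent}(w)}\ge\frac{KM}{4N_\rho}.\qquad∎$$

**Proof of Proposition 2.** We combine best-first search (Stockman, 1979) with random move ordering (Snir, 1985). Put $z=\lfloor\rho M\rfloor$ and $k=M-z$. By the description of $q^\rho$, the backup depends only on the $k$ smallest child values.

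At a chance node whose children are not leaves, order each child's $K$ actions uniformly at random. For each child, keep the largest action value computed so far, initially $-\infty$. Rank the children by these lower bounds, breaking ties by index. While one of the first $k$ has an unevaluated action, evaluate its next action recursively and exactly. At termination, the first $k$ bounds are exact and are the $k$ smallest values.

Consider a child outside the first $k$ in the ranking by true values. Once its best action has been evaluated, $k$ other children always precede it, so it receives no further calls. It therefore receives at most $(K+1)/2$ calls in expectation. The expected number of recursive calls at the chance node is at most
$$kK+\frac{z(K+1)}2=KM-\frac{z(K-1)}2.$$
The whole tree costs at most $KM\,(KM-z(K-1)/2)^{H-1}$ queries in expectation. ∎
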